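\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\He}{He}
\newcommand{\nom}{\mathsf{nom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wb}{\overline\omega}

\title{Global convergence of a microgrid to a periodic orbit:\\
two counterexamples, and a short proof\\
for one generator with linear loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synchronous steady state of a microgrid is a circular orbit whose
frequency is set by the dynamics. Jiang, Lagoa, Huang and Li claim that this
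orbit is globally attractive whenever it is unique, the loads are monotone, and
each voltage controller satisfies a shifted passivity inequality. In this paper,
we show that the claim is false, so it cannot be proved at full strength. For
every controller satisfying the inequality we construct two counterexamples,
one with a single generator and a nonlinear load, the other with two generators
and linear loads. For a single generator with linear loads the claim is true,
for every positive inertia and damping, and we give a short proof by
Plancherel's theorem. In the general case, the hypotheses imply that a solution
converges to the orbit exactly when its frequencies have a common limit.
\end{abstract}

\section{Introduction}

An islanded microgrid has no external frequency reference. Its distributed
energy resources (DERs) must settle on a common frequency using local
measurements, and one would like to certify this by a separate test on each
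DER. Jiang, Lagoa, Huang and Li~\cite{JLHL} propose such a test, a matrix
inequality for the voltage controller. Their main result states that, with this
inequality and monotone loads, a unique circular orbit attracts every solution,
whatever the network and the parameters of the swing equations.

Other work indicates how much this asks of passivity.
\begin{enumerate}
\item[1)] Even for one synchronous machine with a linear load, the quadratic
energy arguments of~\cite{MMOS,KRP} need an inequality between the dissipation
and the operating point. For a machine on an infinite bus, \cite{NW} obtains
almost global stability under restrictions on the parameters.
\item[2)] With two or more DERs the angle differences live on a torus, so a
circular orbit cannot be both stable and globally attractive~\cite{BB}. This
does not refute~\cite{JLHL}, which asserts attractivity only.
\item[3)] In later work, Jiang~\cite{J26} observes that a synchronous generator
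exporting power is not shifted passive with respect to its rotating steady
state, and proves local orbital stability with an added angle feedback.
\end{enumerate}
To our knowledge, the claim of~\cite{JLHL} has not previously been refuted or
given another proof.

In this paper, we use the matrix inequality only to show that the electrical
network forgets its initial state. Whether the frequencies converge is then a
separate question, which we study through the frequency response of the
network. The contributions, all under the controller and load assumptions
of~\cite{JLHL} and with positive circuit constants, are the following.
\begin{itemize}
\item For one DER with linear loads, a unique circular orbit is globally
attractive (Theorem~\ref{thm_main}). Uniqueness is itself a frequency-domain
positivity condition, and the proof needs none of the exponential shrinking,
auxiliary states or moving phase used in~\cite{JLHL}.
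\item Neither restriction can be dropped. With one DER and a smooth nonlinear
load, the unique orbit may attract only a null set
(Proposition~\ref{prop_one}). With two DERs and linear loads, it may coexist
with an open set of solutions that never synchronize
(Proposition~\ref{prop_two}).
\item For any number of DERs and nonlinear loads, a solution converges to the
unique orbit if and only if its frequencies have a common limit
(Proposition~\ref{prop_sync}).
\end{itemize}
The techniques are classical. Theorem~\ref{thm_main} uses Popov's method of
a priori integral estimates, developed for pendulum-like systems in~\cite{LRS};
the electrical states are also eliminated by convolution in~\cite{NW}.
Lemma~\ref{lem_energy} combines the edgewise energy balance of~\cite{JLHL} with
Demidovich's convergence argument~\cite{PPWN}. The first counterexample is
modeled on subsynchronous resonance, see e.g.~\cite{BBM}. The second carries the
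running solutions of the underdamped swing equation~\cite{Manik} over to the
full model by averaging~\cite[Ch.~10]{Khalil}.

Section~\ref{sec_prelim} gives definitions and standard facts, and
Section~\ref{sec_model} the model and the claim. Convergence is proved in
Section~\ref{sec_energy}, the counterexamples are in Section~\ref{sec_counter},
and Section~\ref{sec_conclusion} concludes.

\medskip\noindent\textbf{Notation.}
We write $j$ for the imaginary unit, ${}^*$ for the conjugate transpose,
$\He A=\frac12(A+A^*)$, $\langle a,b\rangle=\re(a^*b)$ and
$\mathbb T=\mathbb R/2\pi\mathbb Z$. The vectors $\mathbf e_i$ form the standard
basis, $p$ is the Laplace variable, and
$\hat v(\nu)=\int v(t)e^{-j\nu t}\,dt$.

\section{Preliminaries}\label{sec_prelim}

\subsection{Circular orbits}

A microgrid with $g$ DERs has the state
$(\theta,\omega,z)\in\mathbb T^g\times\mathbb R^g\times\mathbb C^n$, made up of
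angles, frequencies and electrical variables. Put $u_e=e^{j\theta_e}$ for
$e=1,\dots,g$.

\begin{defn}
A solution is \emph{circular}, with frequency $\wb\in\mathbb R$, if
$\omega_e\equiv\wb$ for all $e$ and $z(t)=e^{j\wb t}z(0)$. Its \emph{circular
orbit} is obtained from its initial state by the rotations
$(u,z)\mapsto e^{j\tau}(u,z)$, $\tau\in\mathbb T$. The orbit is \emph{globally
attractive} if the distance from every solution to it tends to zero.
\end{defn}

These are the circular limit cycles of~\cite{JLHL}, where the case $\wb=0$ is
handled by a change of frame. The convention for $\wb=0$ does not affect our
counterexamples, which have no such solution.

\subsection{Two standard facts}\label{sec_facts}

\begin{enumerate}
\item[(F1)] Let $F\ne0$ be a strictly proper rational function with all poles
in $\re p<0$. Then $\re F(j\omega)$ and $\im F(j\omega)$ have finitely many
real zeros. Indeed, $F(p)\pm F(-p^*)^*$ are nonzero rational functions, because
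the two terms have their poles in opposite half-planes.
\item[(F2)] If the Jacobian of a smooth vector field at an equilibrium has an
eigenvalue with positive real part, the equilibrium attracts only a Lebesgue
null set. Indeed, by the center-stable manifold theorem
\cite[Thm.~III.7]{Shub}, the points whose forward orbits stay near it lie on a
$C^1$ submanifold of positive codimension. The preimages of this submanifold
under the flow at integer times cover the basin.
\end{enumerate}

\section{Model of the controlled microgrid}\label{sec_model}

We recall the model of~\cite[Sec.~3]{JLHL}. The constants $X$ and $P_\nom$ are
real, the gain $K\in\mathbb C^{1\times5}$ is complex, and all other constants
are positive (see Remark~\ref{rem_G} for zero shunt conductance). They may
differ between components, whose indices we usually omit.

\subsection{Lines, shunt capacitors and loads}

A line carrying the current $I$ from bus $a$ to bus $b$, and a bus with voltage
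$V$, obey
\begin{equation}\label{E:net}
L\dot I=-RI+V_a-V_b,\qquad C\dot V=-GV-\Upsilon(V)+I_{\rm in}.
\end{equation}
Here $I_{\rm in}$ is the net current entering the bus from its lines and its
DER, if it has one.

\begin{assum}\label{as_load}
Each load $\Upsilon:\mathbb C\to\mathbb C$ is locally Lipschitz, satisfies
$\Upsilon(e^{j\tau}V)=e^{j\tau}\Upsilon(V)$, and is monotone:
$\langle V-V',\Upsilon(V)-\Upsilon(V')\rangle\ge0$.
\end{assum}

In particular $\Upsilon(0)=0$. A linear load is a constant complex admittance
with nonnegative real part, possibly zero.

\subsection{DER generators}

With $T=D\omega_\nom+P_\nom/\omega_\nom$ and $y=V_\nom I_t/\omega_\nom$, the
swing equation of a DER is
\begin{equation}\label{E:swing}
\dot\theta=\omega,\qquad J\dot\omega=T-D\omega-\langle u,y\rangle .
\end{equation}
Its electrical state $s=[I_b,V_o,I_t,\beta,\xi]^{\mathsf T}$ is driven by $u$
and by the voltage $V$ of its bus, into which it injects $I_b$:
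\begin{equation}\label{E:der}
\begin{aligned}
L_c\dot I_b&=-R_cI_b+V_o-V, & \dot\beta&=V_\nom u-jXI_t-V_o,\\
C_f\dot V_o&=I_t-I_b, & \dot\xi&=j\omega_\nom\xi+K_{iv}\beta,\\
L_f\dot I_t&=-R_fI_t-V_o+\tfrac12V_{dc}Ks .
\end{aligned}
\end{equation}
We abbreviate this as
$\dot s=A_ds-L_c^{-1}\mathbf e_1V+V_\nom\mathbf e_4u$. The vector $z$ collects
all states of \eqref{E:net} and~\eqref{E:der}.

\begin{assum}\label{as_der}
For each DER there is a Hermitian $S=\operatorname{diag}(L_c,S')\succ0$ with
$\He(SA_d)\prec0$.
\end{assum}

This is the condition $\He\{\check P^*\check F_1\}\prec0$
of~\cite[Secs.~5.3 and~6]{JLHL}: in the notation used there,
$A_d=\check Q\check F_1$ and $S=\check P^*\check Q^{-1}$. The structured storage
function of~\cite[Sec.~5.1]{JLHL}, with its auxiliary state $\varphi$, is
$\frac12s^*Ss+\frac12S_{44}|\varphi|^2$.

\begin{rem}\label{rem_feasible}
Assumption~\ref{as_der} can be met. For $X=0$ the states $I_t,V_o,\beta,\xi$
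form a controllable chain, so some $K$ makes the lower right $4\times4$ block
$A'$ of $A_d$ Hurwitz. Choose $S'\succ0$ with $\He(S'A')\prec0$. The resistance
$R_c$ enters $\He(SA_d)$ only through its $(1,1)$ entry $-R_c$, so this matrix
is negative definite for large $R_c$. It remains so for small $X>0$.
\end{rem}

\subsection{The claim}

The main result of~\cite{JLHL} is the following statement. A technical
assumption made in its derivation is discussed in Section~\ref{sec_gap}.

\begin{claim}[{\cite[Sec.~5.3]{JLHL}}]
Let Assumptions~\ref{as_load} and~\ref{as_der} hold. If the microgrid has
exactly one circular orbit $\Gamma$, then $\Gamma$ is globally attractive.
\end{claim}

\section{Energy balance and convergence}\label{sec_energy}

\subsection{Energy balance of the electrical network}

Define a norm by $\|z\|^2=\sum s^*Ss+\sum L|I|^2+\sum C|V|^2$, with sums over
DERs, lines and buses.

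\begin{lem}\label{lem_energy}
Let Assumptions~\ref{as_load} and~\ref{as_der} hold.
\begin{enumerate}
\item[(i)] Every solution of the microgrid is bounded for $t\ge0$.
\item[(ii)] For a given input $u(\cdot)$, the equations \eqref{E:net},
\eqref{E:der} have at most one solution bounded on $\mathbb R$.
\item[(iii)] With linear loads, these equations read $\dot z=Az+\sum_eb_eu_e$
with $A$ Hurwitz.
\end{enumerate}
\end{lem}

\begin{proof}
Let a tilde denote the difference between two solutions of \eqref{E:net},
\eqref{E:der} with arbitrary inputs. As $S\mathbf e_1=L_c\mathbf e_1$, a DER, a
line and a bus contribute to $\frac12\frac d{dt}\|\tilde z\|^2$ the terms
\begin{gather*}
\tilde s^*\He(SA_d)\tilde s+V_\nom\langle\tilde s,S\mathbf e_4\tilde u\rangle
 -\langle\tilde I_b,\tilde V\rangle,\\
-R|\tilde I|^2+\langle\tilde I,\tilde V_a-\tilde V_b\rangle,\qquad
-G|\tilde V|^2-\langle\tilde V,\tilde\Upsilon\rangle
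 +\langle\tilde V,\tilde I_{\rm in}\rangle .
\end{gather*}
The last terms of these expressions cancel in the sum, by the definition of
$I_{\rm in}$. Hence, for some constants $\lambda,k>0$,
\[
\tfrac12\tfrac d{dt}\|\tilde z\|^2\le-\lambda\|\tilde z\|^2
 +k\|\tilde z\|\,|\tilde u| .
\]
Comparison with $z=0$, $u=0$ bounds $z$, and then \eqref{E:swing} bounds
$\omega$. For $\tilde u=0$ we get
$\|\tilde z(t)\|\le e^{-\lambda(t-t_0)}\|\tilde z(t_0)\|$. This gives (iii),
and (ii) on letting $t_0\to-\infty$.
\end{proof}

\begin{prop}\label{prop_sync}
Under the hypotheses of the Claim, a solution converges to $\Gamma$ if and only
if $\omega_1(t),\dots,\omega_g(t)$ converge to a common limit.
\end{prop}

\begin{proof}
Necessity is clear. Suppose all frequencies tend to $\omega_\infty$. The limit
set of the solution is compact and invariant, and every solution in it has
$u(t)=e^{j\omega_\infty t}u(0)$. For each $\tau$, the function
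$e^{-j\omega_\infty\tau}z(t+\tau)$ is a bounded response to this same input, so
it equals $z(t)$ by Lemma~\ref{lem_energy}(ii). Thus the limit set consists of
circular solutions and lies in $\Gamma$.
\end{proof}

\subsection{Main convergence result}

\begin{thm}\label{thm_main}
Let Assumptions~\ref{as_load} and~\ref{as_der} hold, with one DER and linear
loads. If there is exactly one circular orbit, it is globally attractive.
\end{thm}

\begin{proof}
Write $\dot z=Az+bu$ and $y=cz$, with $A$ Hurwitz, and put
$Y(p)=c(p-A)^{-1}b$. Circular orbits correspond bijectively to real zeros of
\[
h(\nu)=D\nu+\re Y(j\nu)-T .
\]
Pass to the frame rotating at the unique zero $\wb$. This replaces
$\omega,A,T$ by $\omega-\wb$, $A-j\wb$, $T-D\wb$, so we may assume $\wb=0$ and
$T=\re Y(0)$. Since $h(\nu)/\nu\to D$ as $\nu\to\pm\infty$, uniqueness gives
\begin{equation}\label{E:sign}
\inf_{|\nu|\ge\delta}h(\nu)/\nu>0\qquad\text{for every }\delta>0 .
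\end{equation}

\emph{The energy estimate.} Put $v=\omega u=-j\dot u$ and $w=z+A^{-1}bu$. Then
\begin{equation}\label{E:vw}
\dot w=Aw+jA^{-1}bv,\qquad
\tfrac d{dt}\big(\tfrac12J\omega^2\big)=-\langle v,Dv+cw\rangle ,
\end{equation}
and $v,\dot v$ are bounded by Lemma~\ref{lem_energy}(i). Apart from the
exponentially decaying term $ce^{At}w(0)$, the signal $Dv+cw$ is the output of
a stable causal filter with input $v$ and frequency response
\[
D+jc(j\nu-A)^{-1}A^{-1}b=D+\frac{Y(j\nu)-Y(0)}{\nu}.
\]
The real part of this response is $h(\nu)/\nu$. Extend $v$ by zero to negative
times, and let $v_t=v\mathbf 1_{[0,t]}$. Integrating the second equation of
\eqref{E:vw} over $[0,t]$ and applying Plancherel's theorem, we obtain
\begin{equation}\label{E:popov}
\sup_{t>0}\int_{\mathbb R}\frac{h(\nu)}\nu\,|\hat v_t(\nu)|^2\,d\nu<\infty .
\end{equation}

\emph{Convergence.} Take a Schwartz function $\phi$ with $\hat\phi=1$ near $0$.
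By \eqref{E:sign} and \eqref{E:popov}, the functions $v_t-\phi*v_t$ are bounded
in $L^2$, so $v-\phi*v\in L^2$ by Fatou's lemma. This function has a bounded
derivative for $t>0$, and therefore tends to zero. On the other hand,
$v=-j\dot u$ and $|u|=1$, so integration by parts gives
$|(\phi*v)(t)|\le|\phi(t)|+\|\phi'\|_{L^1}$. Hence
\[
\limsup_{t\to\infty}|v(t)|\le\|\phi'\|_{L^1}.
\]
Replacing $\phi(t)$ by $\eps\phi(\eps t)$ multiplies the right side by $\eps$.
Thus $|\omega|=|v|\to0$, and $w\to0$ by \eqref{E:vw}. The circular orbit is the
set $\{\omega=0,\ w=0\}$, which finishes the proof.
\end{proof}

\begin{rem}\label{rem_G}
The proof uses Assumptions~\ref{as_load} and~\ref{as_der} only to know that the
complex matrix $A$ is Hurwitz. In a connected network, the theorem therefore
also holds with shunt conductances $G\ge0$, including the value $G=0$ used in
the simulations of~\cite{JLHL}. Indeed, by the energy balance, an eigenvector
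whose eigenvalue has nonnegative real part has zero DER states and zero line
currents. Then \eqref{E:der} gives zero voltage at the DER bus, and
\eqref{E:net} gives zero voltage at every bus, a contradiction.
\end{rem}

\section{Counterexamples}\label{sec_counter}

Fix \emph{any} electrical parameters and gain satisfying
Assumption~\ref{as_der}; they exist by Remark~\ref{rem_feasible}. Call this DER,
together with a bus having any $C,G>0$ and $\Upsilon=0$, the \emph{unit}. If a
current $I$ is drawn from its bus, the unit has the transfer relations
\begin{equation}\label{E:unit}
V=\alpha(p)u-Z(p)I,\qquad y=Y_0(p)u+\gamma(p)I .
\end{equation}
By Lemma~\ref{lem_energy}(iii), these four functions are strictly proper with
poles in $\re p<0$. Put $N=\alpha\gamma$. For constant signals, \eqref{E:net}
and \eqref{E:der} give $I_t=I_b=GV+I$ and $V=V_\nom u-(R_c+jX)I_t$. Hence
\[
N(0)=\frac{V_\nom^2}{\omega_\nom\,(1+G(R_c+jX))^2}\ne0 .
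\]
We are free to choose $T$ in \eqref{E:swing} by choosing $P_\nom$.

\subsection{One generator with a nonlinear load}

We attach a sharp resonator that destabilizes the orbit. By
Theorem~\ref{thm_main}, it must also create further circular orbits. These have
large voltage, so a load that conducts only at large voltage removes them.

\begin{prop}\label{prop_one}
Let $D>\sup_{\omega}|Y_0'(j\omega)|$ and $J>0$. One can choose $P_\nom$ and join
the unit by a line to a second bus, with a smooth load satisfying
Assumption~\ref{as_load}, so that the microgrid has exactly one circular orbit.
This orbit has positive frequency and attracts only a null set of initial
states.
\end{prop}

\begin{proof}
The function $h_0(\omega)=D\omega+\re Y_0(j\omega)$ satisfies $\inf h_0'>0$. By
(F1), choose $\wb>0$ with $\re N(j\wb)\ne0$. Let $\Omega=\wb+\nu$ with
$0<|\nu|<\wb$. We fix $\nu$ in Step~1 and a threshold $r$ in Step~2, and take
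$\eps>0$ small last.

Give the line $R=1$, $L=1/\eps$, and the second bus
\[
C_2=\eps/\Omega^2,\qquad G_2=\eps C_2,\qquad
\Upsilon(V_2)=C_2\,\rho(|V_2|)\,V_2 .
\]
Here $\rho$ is smooth and nondecreasing, equal to $0$ on $[0,r]$ and to $1$ on
$[2r,\infty)$. The load is the gradient of a convex radial function, so it
satisfies Assumption~\ref{as_load}. Without the load, the impedance of the new
branch and the transfer function from $u$ to $y$ are
\[
Z_\eps(p)=1+\frac1\eps\Big(p+\frac{\Omega^2}{p+\eps}\Big),\qquad
Y_\eps=Y_0+\frac N{Z+Z_\eps}.
\]
Set $T=D\wb+\re Y_\eps(j\wb)$, so that the microgrid without the load has a
circular orbit of frequency $\wb$. As $\eps\to0$,
\begin{align}
&Y_\eps\to Y_0\ \text{ uniformly on a complex neighborhood of each }j\omega,
 \quad\omega\notin\{0,\pm\Omega\},\label{E:off}\\
&Z_\eps(j\Omega+\eps\sigma)\to2+2\sigma\ \text{ locally uniformly in }
 \sigma\in\mathbb C.\label{E:on}
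\end{align}

\emph{Step 1: without the load, this orbit is unstable.} Write $\dot z=Az+bu$,
$y=cz$ and $\zeta=e^{-j\theta}z$. The orbit becomes the equilibrium
$\omega=\wb$, $\zeta=(j\wb-A)^{-1}b$ of
\[
\dot\zeta=(A-j\omega)\zeta+b,\qquad J\dot\omega=T-D\omega-\re(c\zeta).
\]
In the linearization of the first equation, the transfer function from $\omega$
to $c\zeta$ is
\[
F_\eps(p)=-jc(p+j\wb-A)^{-1}(j\wb-A)^{-1}b
 =j\,\frac{Y_\eps(p+j\wb)-Y_\eps(j\wb)}p .
\]
Thus every zero with $\re p>0$ of
\[
\chi_\eps(p)=Jp+D+\tfrac12\big(F_\eps(p)+F_\eps(p^*)^*\big)
\]
is an eigenvalue of the real Jacobian. Define $\chi_0$ from $Y_0$ in the same
way; then $\chi_0(0)=h_0'(\wb)>0$. Apply \eqref{E:on}, and \eqref{E:off} at
$\omega=\wb$ and $\omega=\wb-\nu$, to get
\[
\chi_\eps(j\nu+\eps\sigma)\ \longrightarrow\
\chi_0(j\nu)+\frac{N(j\Omega)}{2\nu\,(Z(j\Omega)+2+2\sigma)},
\]
locally uniformly in $\sigma$ away from the pole. For small $|\nu|$ the limit
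is nonconstant and vanishes at
\[
\sigma_\nu=-1-\frac{Z(j\Omega)}2-\frac{N(j\Omega)}{4\nu\chi_0(j\nu)}
 =-\frac{N(j\wb)}{4\nu h_0'(\wb)}+O(1)\qquad(\nu\to0).
\]
Fix a small $\nu$ of sign opposite to $\re N(j\wb)$, so that
$\re\sigma_\nu>0$. By Rouch\'e's theorem on a small disc about $\sigma_\nu$,
the function $\chi_\eps$ has a zero with positive real part for all small
$\eps$.

\emph{Step 2: with the load, the orbit persists and is the only one with
frequency near $\wb$.} Fix a compact interval $U$ that contains $\wb$ in its
interior and avoids $0,\pm\Omega$. Without the load, the transfer function from
$u$ to $V_2$ is
\[
\frac{\alpha\,\Omega^2}{\eps(p+\eps)(Z+Z_\eps)}\ \longrightarrow\
\frac{\alpha\,\Omega^2}{p^2+\Omega^2}\qquad\text{uniformly for }p\in jU .
\]
Fix $r$ larger than the maximum modulus of the limit on $jU$. For small $\eps$
and $\omega\in U$, the linear steady response to $u=e^{j\omega t}$ has
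$|V_2|<r$. It is therefore also a response of the loaded network, and the only
bounded one by Lemma~\ref{lem_energy}(ii). So circular orbits with frequency in
$U$ correspond to solutions of $D\omega+\re Y_\eps(j\omega)=T$. By
\eqref{E:off}, the left side tends to $h_0$ in $C^1(U)$, so $\wb$ is the only
solution for small $\eps$. The load vanishes near this orbit. By Step~1 and
(F2), applied to the loaded system in the variables $(\omega,\zeta)$, its basin
is a null set.

\emph{Step 3: every circular orbit has its frequency in $U$.} Write the line
current as $I=\eps i$. The branch equations become
\[
\frac{di}{dt}=-\eps i+V-V_2,\qquad \dot V_2=\Omega^2i-(1+\eps)V_2+\eta,
\]
where $\eta=(1-\rho(|V_2|))V_2$ satisfies $|\eta|\le2r$. Together with the
unit, from which $\eps i$ is drawn, they form a linear system with inputs
$u,\eta$. Its matrix is continuous in $\eps$. At $\eps=0$ it is block
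triangular, and its diagonal blocks, the matrix of the unit and
$\left[\begin{smallmatrix}0&-1\\ \Omega^2&-1\end{smallmatrix}\right]$, are
Hurwitz. Its resolvent is therefore bounded on the imaginary axis, uniformly
for small $\eps$.

On a circular solution of any frequency $\omega$, the states and inputs of this
system are multiples of $e^{j\omega t}$. Hence $i=O(1)$ and $I=O(\eps)$,
uniformly in $\omega$. Now \eqref{E:swing} and \eqref{E:unit} give
$h_0(\omega)=T+O(\eps)$, while $T\to h_0(\wb)$. Since $\inf h_0'>0$, this forces
$\omega\in U$ for small $\eps$.
\end{proof}

\subsection{Two generators with linear loads}

Here we make the orbit unique by operating at the limit of power transfer, and
then make the inertia large.

\begin{prop}\label{prop_two}
Join two copies of the unit by any line. There are a common damping $D$ and set
points $P_{\nom,1},P_{\nom,2}$ for which the microgrid has exactly one circular
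orbit, of positive frequency. For every sufficiently large common inertia $J$,
a nonempty open set of initial states gives solutions with
$\inf_{t\ge0}(\omega_1-\omega_2)>0$.
\end{prop}

\begin{proof}
Write $e'=3-e$. By \eqref{E:unit},
\[
y_e=(Y_0+M)u_e-Mu_{e'},\qquad M=\frac N{2Z+R+Lp}\ne0 .
\]
By Lemma~\ref{lem_energy}(iii), $M$ is strictly proper with poles in $\re p<0$.
Write $M(j\omega)=m_1(\omega)+jm_2(\omega)$ with $m_1,m_2$ real, and put
$a(\omega)=\re(Y_0+M)(j\omega)$ and $h(\omega)=D\omega+a(\omega)$. The functions
$a,m_1,m_2$ and all their derivatives are bounded. By (F1), choose $\omega_0>0$
with $m_2(\omega_0)\ne0$. Set $T_1=h(\omega_0)+\Delta$ and
$T_2=h(\omega_0)-\Delta$, with $\Delta$ chosen below.

\emph{Step 1: uniqueness.} Add and subtract the two swing equations. Circular
orbits correspond to pairs $(\omega,\delta)\in\mathbb R\times\mathbb T$, where
$\delta=\theta_1-\theta_2$, such that
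\begin{equation}\label{E:two}
h(\omega)-m_1(\omega)\cos\delta=h(\omega_0),\qquad
-m_2(\omega)\sin\delta=\Delta .
\end{equation}
For large $D$ we have $\inf h'>\sup|m_1'|$, so the first equation has a unique
solution $\omega=W(x)$ for each $x=\cos\delta\in[-1,1]$. That equation and its
first two derivatives in $x$ show that $W-\omega_0$, $W'$ and $W''$ are
$O(1/D)$. Hence
\[
q(x):=(1-x^2)\,m_2(W(x))^2\ \longrightarrow\ (1-x^2)\,m_2(\omega_0)^2
\quad\text{in }C^2[-1,1]\text{ as }D\to\infty .
\]
Fix $D$ so large that $W>0$ and $q$ is strictly concave, and put
$\Delta=(\max q)^{1/2}>0$. The second equation of \eqref{E:two} forces
$\cos\delta$ to be the unique maximizer of $q$, and then holds for exactly one
sign of $\sin\delta$. So there is exactly one circular orbit, whatever $J$ is.

\emph{Step 2: solutions that never synchronize.} Define $\Omega_1>\Omega_2$ by
$h(\Omega_e)=T_e$, and put $\mu=(\Omega_1-\Omega_2)/3$ and $\eps=1/J$. With
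$A,b_e$ from Lemma~\ref{lem_energy}(iii), let
\[
w=z-\sum_e(j\omega_e-A)^{-1}b_eu_e .
\]
Start in the open set where $\|w\|<\eps$ and $|\omega_e-\Omega_e|<\eps$ for
$e=1,2$. Consider the solution as long as both $|\omega_e-\Omega_e|\le\mu$. All
$O(\cdot)$ bounds below are uniform on this time interval, with constants
independent of its length and of small $\eps$.

Since $A$ is Hurwitz, $z=O(1)$, and so $\dot\omega_e=O(\eps)$. Then
$\dot w=Aw+O(\eps)$, which gives $w=O(\eps)$. Consequently
\[
\dot\omega_e=\eps\Big[h(\Omega_e)-h(\omega_e)
 +\re\big(M(j\omega_{e'})u_{e'}u_e^*\big)\Big]+O(\eps^2).
\]
The product $u_{e'}u_e^*$ rotates at the rate $\omega_{e'}-\omega_e$, whose
modulus is at least $\mu$. We remove it by setting
\[
\eta_e=\omega_e-\Omega_e
 -\eps\re\frac{M(j\omega_{e'})u_{e'}u_e^*}{j(\omega_{e'}-\omega_e)} .
\]
Then $\eta_e=\omega_e-\Omega_e+O(\eps)$ and
\[
\dot\eta_e=-\eps\big[h(\Omega_e+\eta_e)-h(\Omega_e)\big]+O(\eps^2).
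\]
As $\inf h'>0$ and $\eta_e(0)=O(\eps)$, it follows that $\eta_e=O(\eps)$, and
hence $\omega_e-\Omega_e=O(\eps)$. For small $\eps$ the bound $\mu$ is therefore
never reached, and $\omega_1-\omega_2\ge\mu$ for all $t\ge0$.
\end{proof}

In both examples, $\wb$ or $\omega_0$ may be chosen just above $\omega_\nom$.
For large $D$, the orbit then has nearly nominal frequency and all set points
$P_\nom$ are positive.

\subsection{Comparison with the original argument}\label{sec_gap}

The proof in~\cite[Sec.~5.3]{JLHL} shrinks all solutions at a rate $\kappa$ and
uses a storage function of the form
$\mathcal H=\widetilde{\mathcal H}+\kappa^{-2}\Phi$, where $\Phi\ge0$ measures
the angle errors. Undoing the shrinking gives the bound
\[
\dot{\mathcal H}\le2\kappa\mathcal H
 =2\kappa\widetilde{\mathcal H}+2\Phi/\kappa .
\]
That proof next replaces $\mathcal H$ by $\widetilde{\mathcal H}$ on both sides
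and lets $\kappa\to0$. Even if the derivative of $\Phi$ is canceled on the left,
the term $2\Phi/\kappa$ remains on the right and cannot be discarded.

The derivation in~\cite[Sec.~5.2]{JLHL} also assumes, as a generic property,
that $\partial_\tau\mathcal H\ne0$ for almost all $t$ along each solution. Here
$\tau$ is the phase of the reference circular solution. This cannot hold for one
$\tau$ and all solutions, since it fails on the reference solution itself. Along
each solution of either example, it does hold for almost every pair of constants
$(\kappa,\tau)$. To see this, note that $\partial_\tau\mathcal H$ is a nonzero
multiple of
\[
\im\big(e^{-j\tau}(f_0(t)+\kappa^{-2}f_1(t))\big),\qquad
f_1=V_\nom^2\sum_e(S_e)_{44}\,e^{j(\theta_e-\overline\theta_e)},
\]
where $\overline\theta_e(t)$ are the reference angles at phase zero and $f_0$
does not depend on $(\kappa,\tau)$. For one DER, $f_1$ never vanishes. For two,
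the same is true if $(S_1)_{44}\ne(S_2)_{44}$, which we may arrange because the
inequalities in Assumption~\ref{as_der} are strict. For each $t$ the expression
thus vanishes only on a null set of $(\kappa,\tau)$, and Fubini's theorem gives
the assertion. We assert nothing about global solvability of the differential
equation by which that proof later makes $\tau$ depend on time.

\section{Conclusion}\label{sec_conclusion}

With monotone loads and positive circuit constants, the shifted passivity
inequality of~\cite{JLHL} makes the electrical network contracting, but it does
not make a unique circular orbit globally attractive. The implication holds for
one DER with linear loads, where uniqueness supplies the sign needed in
Plancherel's identity. For every controller satisfying the inequality, it can
fail once a nonlinear load or a second DER is allowed. A general global
certificate must therefore use further information about the swing equations,
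the loads or the network.

\begin{thebibliography}{99}

\bibitem{BB} S.~P. Bhat and D.~S. Bernstein. A topological obstruction to
continuous global stabilization of rotational motion and the unwinding
phenomenon. \emph{Systems \& Control Letters}, 39:63--70, 2000.

\bibitem{BBM} F.~Bizzarri, A.~Brambilla, and F.~Milano. Simplified model to
study the induction generator effect of the subsynchronous resonance
phenomenon. \emph{IEEE Transactions on Energy Conversion}, 2018.

\bibitem{J26} X.~Jiang. Shifted dissipativity and rotor-angle feedback for
orbital stability of power networks. arXiv:2604.25738, 2026.

\bibitem{JLHL} X.~Jiang, C.~M. Lagoa, D.~Huang, and Y.~Li. A reference
frame--based microgrid primary control for ensuring global convergence to a
periodic orbit. arXiv:2408.00916, 2024.

\bibitem{Khalil} H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, 3rd
edition, 2002.

\bibitem{KRP} M.~Khodabakhshloo, E.~L. Ratnam, and I.~R. Petersen. Equilibrium
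points and stability of synchronous machine systems. arXiv:2605.04788, 2026.

\bibitem{LRS} G.~A. Leonov, V.~Reitmann, and V.~B. Smirnova. \emph{Non-Local
Methods for Pendulum-Like Feedback Systems}. Teubner, 1992.

\bibitem{Manik} D.~Manik, D.~Witthaut, B.~Sch\"afer, M.~Matthiae, A.~Sorge,
M.~Rohden, E.~Katifori, and M.~Timme. Supply networks: Instabilities without
overload. \emph{European Physical Journal Special Topics}, 223:2527--2547,
2014.

\bibitem{MMOS} N.~Monshizadeh, P.~Monshizadeh, R.~Ortega, and A.~van der
Schaft. Conditions on shifted passivity of port-Hamiltonian systems.
\emph{Systems \& Control Letters}, 123:55--61, 2019.

\bibitem{NW} V.~Natarajan and G.~Weiss. Almost global asymptotic stability of a
grid-connected synchronous generator. arXiv:1610.04858, 2016.

\bibitem{PPWN} A.~Pavlov, A.~Pogromsky, N.~van de Wouw, and H.~Nijmeijer.
Convergent dynamics, a tribute to Boris Pavlovich Demidovich. \emph{Systems \&
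Control Letters}, 52:257--261, 2004.

\bibitem{Shub} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer,
1987.

\end{thebibliography}
\end{document}
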